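# Machines Times Deadlines: Conditional Time and Unconditional LP Lower Bounds for Fair Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast jobs with deadlines can be allocated fairly to $m$ machines. Jansen, Lassota, Tutas and Vetta gave an FPT algorithm in which the largest processing time $p_{\max}$ has exponent $O(\#d^2m^3)$, where $\#d$ is the number of distinct deadlines. We show how far this exponent can be lowered when all values lie in $\{-1,0,1\}$, for three tasks:

1. reaching given target values, which is the basic subroutine of their algorithm;
2. deciding whether every machine can get $\alpha$ times its maximin share, for any fixed rational $\alpha\in(1,2]$, and hence optimizing the uncapped ratio $\alpha$;
3. finding a Pareto optimal maximin share allocation.

Known techniques achieve exponent $O(m\cdot\#d)$, with an extra factor $2^{\mathrm{poly}(m,\#d)}$. Under the Satisfiability Hypothesis, we prove that exponent $O((m\cdot\#d)^{1-\varepsilon})$ is impossible, even with such a factor. The reduction stores data in the slack of the machines and reads it back modulo different primes at different deadlines.

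The same construction gives an unconditional result. For large enough $m$ and $\#d$, and $p_{\max}$ above a fixed polynomial in them, the polytope of feasible schedules can have extension complexity $p_{\max}^{\Theta(m\cdot\#d)}$.

## 1 Introduction

Suppose a set of jobs must be shared among a few workers, every job must finish on time, and the workers disagree about which jobs are attractive. With one deadline, this problem already contains bin packing. How much does each further deadline cost?

One might hope that it costs little. The deadline constraints of a machine are nested, and a job takes the same time on every machine. The textbook dynamic program keeps one load per machine, however many deadlines there are. On the other hand, the FPT algorithm of Jansen, Lassota, Tutas and Vetta [12] writes one constraint for every pair of a machine and a deadline, and pays for all of them in its exponent. We give lower bounds showing that, for the tasks below, essentially every such pair must be paid for.

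### 1.1 The Model

We use the model of [12]. There are $m\ge2$ machines and a set $\mathcal J$ of $n$ jobs. Job $j$ has a positive integer processing time (or *length*) $p_j$, a deadline $d_j$, and a value $v_x(j)\in\mathbb Z$ for each machine $x$. Valuations are additive.

An *allocation* is a partition $(\mathcal J_1,\dots,\mathcal J_m)$ of the jobs. It is *feasible* if, for every machine $x$ and deadline $d$, the jobs of $\mathcal J_x$ due by $d$ have total length at most $d$. We consider only instances that have a feasible allocation. The *welfare* of an allocation is $\sum_x v_x(\mathcal J_x)$. The *maximin share* of machine $x$ is
$$\mathrm{MMS}_x=\max_{(\mathcal J_1,\dots,\mathcal J_m)\text{ feasible}}\ \min_k\ v_x(\mathcal J_k).$$

We study three problems.

1. **Target.** Given integers $\varphi_x$, decide whether some feasible allocation has $v_x(\mathcal J_x)\ge\varphi_x$ for all $x$.
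2. **$\alpha$-MMS**, for a fixed rational $\alpha\in(1,2]$. Given an instance with positive maximin shares, decide whether some feasible allocation has $v_x(\mathcal J_x)\ge\alpha\cdot\mathrm{MMS}_x$ for all $x$.
3. **MMS+PO.** Find a feasible allocation that gives every machine its maximin share and is Pareto optimal among feasible allocations, or report that there is none.

The problem $\times$-MMS of [12], which goes back to Aziz et al. [1], asks for the largest achievable $\alpha$. Its definition does not cap $\alpha$ at $1$, so lower bounds for $\alpha$-MMS apply to it.

The parameters are $m$, the number $\#d$ of distinct deadlines, the largest length $p_{\max}$, and the largest absolute value $v_{\max}$. We write $\Delta=\max\{p_{\max},v_{\max}\}$, and $|I|$ for the input size, with all jobs listed individually. Let $\nu\le(2v_{\max}+1)^m$ be the number of distinct value vectors $(v_1(j),\dots,v_m(j))$.

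The *type* of a job consists of its length, deadline and value vector. The *count vector* of an allocation records how many jobs of each type each machine gets. The *schedule polytope* $P(I)$ is the convex hull of the count vectors of feasible allocations. Its extension complexity $\mathrm{xc}(P(I))$ is the least number of inequalities in a linear system whose solution set projects onto it.

### 1.2 Our Results

The Exponential Time Hypothesis has recently been reported to be false; see [20]. We use the weaker *Satisfiability Hypothesis* (SH) of Stearns and Hunt [21], in the following form: for no $\varepsilon>0$ can 3-SAT with $L$ clauses be decided deterministically in time $2^{O(L^{1-\varepsilon})}$.

Two meta-theorems summarize the paper. The first concerns running time.

**Meta-Theorem 1.** *For $v_{\max}=1$, the problems Target, $\alpha$-MMS, $\times$-MMS and MMS+PO can be solved in time*
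$$2^{(m\#d)^{O(1)}}\cdot p_{\max}^{O(m\#d)}\cdot\mathrm{poly}(|I|).$$
*Assuming SH, for every $\varepsilon\in(0,1)$, none of them can be solved in time*
$$2^{(m\#d)^{O(1)}}\cdot p_{\max}^{O((m\#d)^{1-\varepsilon})}\cdot|I|^{O(m^{1-\varepsilon})}.$$

The lower bound is our main contribution. It holds along every curve $m=\Theta(\#d^\gamma)$ with rational $\gamma>0$, so neither factor of $m\cdot\#d$ can be traded for a power of the other. The exponent of $|I|$ is also essentially the largest that can be excluded: a dynamic program that takes the jobs in deadline order and stores all loads and values solves Target in time $(2n\Delta)^{O(m)}$.

The second result needs no hypothesis.

**Meta-Theorem 2.** *There is a constant $C$ such that, for all integers $m,D\ge C$ and $p\ge(mD)^C$, some instance with at most $m$ machines, $\#d\le D$, $p_{\max}\le p$, $v_{\max}=1$ and $n\le p^{O(D)}$ has $\mathrm{xc}(P(I))=p^{\Theta(mD)}$.*

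These results have two limits. First, we claim no running-time lower bound for deciding whether a maximin share allocation exists, or for the additive objectives $+$-MMS and wf-MMS of [12], which ignore value above the share. Second, the upper bounds match when $v_{\max}$ is bounded or $\nu$ is polynomial in the parameters. We do not determine the best dependence on $v_{\max}$.

### 1.3 Related Work

Bredereck et al. [4] applied $n$-fold integer programming to fair allocation, and Jansen et al. [12] added deadlines. The hardness results of [12] concern dropping a parameter and do not bound the exponent studied here. We do not use them. (Their reduction for constant $m$, $p_{\max}$ and $v_{\max}$ creates $2s_i$ jobs for an input number $s_i$. It is therefore only pseudopolynomial, and the dynamic program above solves that case in polynomial time.) Without deadlines, Kulkarni et al. [18] study MMS+PO, and Gupta and Seetharaman [9] show that the existence problem is $\Delta_2^P$-complete.

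The closest lower bounds are those of Bringmann, Dürr and Węgrzycki [5], who sharpen a result of Jansen et al. [11]. Under the Exponential Time Hypothesis and its strong form, they show that the total processing time needs exponent $\Omega(m)$ for bin packing and for scheduling with due dates. That exponent does not grow with $\#d$. By the dynamic program above, no family with bounded values and $n\le p_{\max}^{O(1)}$ can give a larger one.

For general integer programs, the dependence on the number of constraints is well studied [6, 15], and programs with prefix constraints are known to be hard [14]. Those hardness proofs choose their own coefficient matrices. Here a job has the same coefficient in every deadline constraint in which it appears.

Tiwary, Verdugo and Wiese [23] prove extension complexity $2^{\Omega(n/\log n)}$ for makespan scheduling. Their bound is in terms of the number of jobs, whereas ours is tight in terms of the FPT parameters.

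## 2 Overview

Section 3 proves the upper bounds. It specializes the halving technique for combinatorial $n$-fold programs of Jansen, Kahler, Pirotton and Tutas [10]; see also [13]. We include the short proof because we also need the linear program that it yields.

Section 4 contains the reduction. The slack of a machine can be far larger than $p_{\max}$. By the Chinese remainder theorem, it can hold $\Theta(\#d)$ independent residues modulo primes below $p_{\max}$. To read the residue modulo $q$, we force the machine to hand all its slack to a partner, using jobs of length $q$. What does not fit must pass through a small gadget that checks a constraint. The partner then hands the slack back using unit jobs, and the next residue can be read. A single welfare bound forces all these transfers to be complete. All pairs of machines work in parallel, so we check $\Theta(m\#d)$ constraints.

Encoding assignments by residues goes back to Stockmeyer and Meyer [22]. Using value $-1$ to keep a job away from a machine is taken from [12]. Selecting one item and discarding its alternatives to a spare machine is a familiar device, used for example in [5]. The new element is the repeated reading of slack without destroying it.

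Section 5 combines the reduction with a lifting theorem of Kothari, Meka and Raghavendra [17] to prove Meta-Theorem 2.

## 3 FPT algorithm with exponent $O(m\cdot\#d)$

We first group jobs of one type into a few packets.

**Lemma 1.** *Any $N$ identical jobs can be split into packets whose sizes are powers of two, with at most $m$ packets of each size, such that every decomposition $N=N_1+\dots+N_m$ into nonnegative integers is obtained by assigning whole packets.*

*Proof.* If $N\le m$, use singletons. Otherwise choose $h\in\{m-1,m\}$ with $h\equiv N\pmod 2$. Use $h$ singletons, together with the packets for $(N-h)/2$ doubled in size.

The number of odd parts in a decomposition is at most $m$ and has the parity of $h$, so it is at most $h$. Give one singleton to each odd part. Give the other singletons, in pairs, to parts that have room. The remaining demands are even and sum to $N-h$, so induction applies. ∎

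**Theorem 2.** *Target, $\alpha$-MMS, $\times$-MMS and MMS+PO can be solved in time $(m\,\#d\,\nu\,\Delta)^{O(m\#d)}\,\mathrm{poly}(|I|)$. Moreover,*
$$\mathrm{xc}(P(I))\le(m\,\#d\,\nu\,p_{\max})^{O(m\#d)}\log(2n).$$

*Proof.* There are $T\le\#d\,\nu\,p_{\max}$ types. The deadlines and targets form a system $Ay\le\beta$ on the count vector $y$. It has $r=m\#d+m$ rows, and the entries of $A$ are bounded by $\Delta$ in absolute value.

Apply Lemma 1 to every type and assign the packets in order of increasing size. While assigning packets of size $2^\ell$, store only the vector
$$\lfloor(\beta-Ay)/2^\ell\rfloor,$$
where $y$ counts the jobs assigned so far. Assigning a packet subtracts a column of $A$ from this state. Passing to size $2^{\ell+1}$ halves the state and rounds down. At the end, $Ay\le\beta$ holds exactly when the state is nonnegative.

Fewer than $2^{\ell+1}Tm$ jobs lie in packets of size at most $2^\ell$. Hence at each step every coordinate of the state has at most $4Tm\Delta+2$ possible values. We obtain an acyclic graph with $(Tm\Delta)^{O(r)}\log(2n)$ arcs whose source–sink paths yield exactly the required count vectors. This solves Target.

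As in [12], binary searches over Target compute the maximin shares and the optimal ratio. Giving all machines the same valuation does not increase $\nu$. For MMS+PO, start with the shares as targets. If they are achievable, raise the targets as far as possible, one machine after another. The resulting allocation is Pareto optimal.

Finally, omit the target rows, so that $p_{\max}$ replaces $\Delta$. The count vector is a linear function of the incidence vector of a path. Thus $P(I)$ is a linear image of the unit flow polytope of the graph, which needs one inequality per arc. ∎

For $v_{\max}=1$ we have $\nu\le3^m$, which gives the upper bound of Meta-Theorem 1.

## 4 Hardness Results

By a *CSP* we mean a simple bipartite graph $(X\cup Y,E)$ with all degrees between $1$ and $4$, an alphabet $\Sigma=\{0,\dots,\sigma-1\}$ with $\sigma=2^w\ge2$, and a set of *allowed* pairs in $\Sigma^2$ for each edge. A *solution* is a labelling $\psi:X\cup Y\to\Sigma$ such that $(\psi(u),\psi(u'))$ is allowed for each edge $uu'$, where $u\in X$ and $u'\in Y$.

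### The slack of the machines can store a CSP solution

Fix integers $R,s\ge1$ and a CSP with $|X|,|Y|\le Rs$. We build an instance $I_0$.

**Rows and rounds.** There are rows $0,1,\dots,2R$. Distribute $X$ over rows $1,\dots,R$ and $Y$ over rows $R+1,\dots,2R$, with at most $s$ vertices per row. Row $0$ stays empty. Let $q_1<\dots<q_s$ be the first $s$ primes above $\sigma^2$. Give each vertex $u$ one of these primes $q(u)$, using distinct primes within a row. Put
$$q=q_s,\qquad Z=2R\,q_1\cdots q_s,\qquad t=4s.$$
Contracting each row gives a bipartite multigraph of maximum degree at most $t$. By Kőnig's edge colouring theorem, we can split $E$ into *rounds* $E_1,\dots,E_t$ so that each row meets at most one edge of each round.

**Machines.** Every row $i$ has two machines $a_i,b_i$. Rows $1,\dots,R$ each have two further machines $c_i,c_i'$. Thus $m=6R+2$. Let $B=\{b_0,\dots,b_{2R}\}$.

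**Stages.** The jobs form stages $0,1,\dots,2t$. Each job has a *list* of machines. Lists are used only to define the values and do not restrict the allocation. For each stage we specify its *open jobs* and an *allowance* for each machine. Allowances are zero unless stated otherwise.

*Stage $0$* has $2RZ$ unit jobs with list $\{a_0,\dots,a_{2R}\}$. Each $a_i$ has allowance $Z$.

*Test stage $2k-1$*, for $k=1,\dots,t$, checks round $E_k$. Set $\rho_i=q(u)$ if an edge of $E_k$ has an endpoint $u$ in row $i$, and $\rho_i=1$ otherwise. Each row $i$ has $Z$ *bulk jobs* of length $\rho_i$ with list $\{a_i,b_i\}$, and $b_i$ has allowance $\rho_iZ$.

For each edge $uu'\in E_k$, with $u\in X$ in row $i$ and $u'\in Y$ in row $i'$, add one job of each length below.

| Jobs | Lengths | List |
|---|---|---|
| low in-bits | $2^0,\dots,2^{w-1}$ | $\{a_i,c_i\}$ |
| high in-bits | $2^w,\dots,2^{2w-1}$ | $\{a_{i'},c_i\}$ |
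| selectors $(\ell,\ell')\in\Sigma^2$ | $\sigma^2+\ell+\sigma\ell'$ | $\{c_i,c_i'\}$ if the pair is allowed, otherwise $\{c_i'\}$ |
| low out-bits | $2^0,\dots,2^{w-1}$ | $\{c_i',b_i\}$ |
| high out-bits | $2^w,\dots,2^{2w-1}$ | $\{c_i',b_{i'}\}$ |

Let $U$ be the total length of these selectors. Give $c_i$ allowance $2\sigma^2-1$ and $c_i'$ allowance $U-\sigma^2$. Increase the allowance of $b_i$ by $\sigma-1$ and that of $b_{i'}$ by $\sigma(\sigma-1)$. These four amounts sum to $U+2(\sigma^2-1)$, the total length of the jobs in the table.

*Return stage $2k$*, for $k=1,\dots,t$, has $Z$ unit jobs with list $\{a_i,b_i\}$ for each row $i$. Each $a_i$ has allowance $Z$.

**Deadlines.** Let $H$ be the largest allowance. Whenever machine $x$ has allowance $e$ in a stage, add $H-e$ unit *padding jobs* with list $\{x\}$ to that stage. All jobs of stage $h$ have deadline $(h+1)H$.

**Values.** With $[\cdot]$ denoting the indicator of a statement, set
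$$v_x(j)=[x\in B\text{ and }j\text{ is in a return stage}]-[x\text{ is not on the list of }j].$$

**Size.** We have $q>\max\{\sigma^2,s\}$, $H\le qZ+2\sigma^4$ and $n\le m(2t+1)H$. Hence
$$m=6R+2,\quad \#d=8s+1,\quad v_{\max}=1,\quad p_{\max}\le2q,\quad n\le R^2q^{O(s)},\tag{1}$$
and $I_0$ can be built in time $R^{O(1)}q^{O(s)}$. Since $q$ is at most the $(\sigma^2+s)$-th prime,
$$q=O\big((\sigma^2+s)\log(\sigma^2+s)\big).\tag{2}$$
A job's value vector depends only on its list and on whether its stage is a return stage. All lists but one have at most two members, so $\nu\le m(m+1)+2$.

We now analyse the instance. Given an allocation, the *slack* $S_x(h)$ is $(h+1)H$ minus the total length of the jobs of stages $0,\dots,h$ on machine $x$. The allocation is feasible exactly when all slacks are nonnegative. Call a job *misplaced* if its machine is not on its list, and put
$$W=t\,(|B|H+Z).$$

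**Lemma 3.** *Every feasible allocation has welfare at most $W$. Equality holds if and only if*

* *(a) no job is misplaced,*
* *(b) after every test stage, all machines outside $B$ have slack zero, and*
* *(c) after every return stage, all machines in $B$ have slack zero.*

*Proof.* In stage $0$ the allowances exceed the total length of the open jobs by $Z$. In every later stage the two totals agree. Therefore $\sum_xS_x(h)=Z$ for every allocation and every $h$.

All jobs of stage $2k$ have length one. The number of them placed on $B$ is thus
$$\sum_{x\in B}\big(H+S_x(2k-1)-S_x(2k)\big)=|B|H+Z-\sum_{x\notin B}S_x(2k-1)-\sum_{x\in B}S_x(2k).$$
Summing over $k$, the welfare equals
$$W-\#\{\text{misplaced jobs}\}-\sum_{k=1}^t\Big(\sum_{x\notin B}S_x(2k-1)+\sum_{x\in B}S_x(2k)\Big).$$
In a feasible allocation every subtracted term is nonnegative. ∎

Each return stage has $mH\ge|B|H+Z$ jobs, so $0\le W\le n$.

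An allocation *encodes* a labelling $\psi$ if, for every edge $uu'$, the machine $c_i$ serving that edge gets exactly one of the edge's selectors, namely $(\psi(u),\psi(u'))$.

**Lemma 4.** *The instance $I_0$ has a feasible allocation. Every feasible allocation of welfare $W$ encodes a solution of the CSP, and every solution is encoded by such an allocation.*

*Proof.* Take a feasible allocation of welfare $W$, so that (a)–(c) hold. The padding jobs are on their own machines. Hence, during a stage, the slack of a machine rises by its allowance and falls by the length of the open jobs it takes.

Let $z_i=S_{a_i}(0)$. We show by induction that after each even stage $a_i$ has slack $z_i$, for all $i$, and all other machines have slack zero. This holds after stage $0$.

Consider a test stage and an edge $uu'$ of its round, with rows $i$ and $i'$. The in-bits on $a_i$ have total length $\ell$, and those on $a_{i'}$ have total length $\sigma\ell'$, for some $\ell,\ell'\in\Sigma$. Let these two machines take $g$ and $g'$ bulk jobs. By (b),
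$$z_i=g\,q(u)+\ell,\qquad z_{i'}=g'q(u')+\sigma\ell'.\tag{3}$$

Machine $c_i$ gets the other in-bits, of total length $\sigma^2-1-\ell-\sigma\ell'$. By (b), its selectors have total length $\sigma^2+\ell+\sigma\ell'$. This number lies in $[\sigma^2,2\sigma^2)$, as does the length of every selector. So $c_i$ takes exactly one selector, namely $(\ell,\ell')$. By (a), this pair is allowed.

Machine $c_i'$ gets all other selectors, which leaves $\ell+\sigma\ell'$ of its allowance. By (b) and the uniqueness of binary expansions, it takes low out-bits of total length $\ell$ and high out-bits of total length $\sigma\ell'$. The slack of $b_i$ therefore becomes
$$q(u)Z+(\sigma-1)-(Z-g)q(u)-(\sigma-1-\ell)=z_i.$$
In the same way, the slack of $b_{i'}$ becomes $z_{i'}$.

If row $i$ meets no edge of the round, then $a_i$ takes $z_i$ unit bulk jobs by (b). Again $b_i$ ends with slack $z_i$.

In the following return stage, (c) forces each $b_i$ to take $z_i$ open jobs. Machine $a_i$ takes the other $Z-z_i$ and ends with slack $z_i$. This completes the induction.

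All primes exceed $\sigma^2$, so (3) gives $\ell=z_i\bmod q(u)$ and $\sigma\ell'=z_{i'}\bmod q(u')$. The label selected for a vertex is therefore the same on all its edges. The allocation encodes a solution.

Conversely, let $\psi$ be any labelling. For each row $i\ge1$, use the Chinese remainder theorem to choose $0\le z_i<q_1\cdots q_s$ such that, for all vertices $u$ of the row,
$$z_i\bmod q(u)=\begin{cases}\psi(u)&\text{if }u\in X,\\ \sigma\psi(u)&\text{if }u\in Y.\end{cases}$$
Set $z_0=Z-\sum_{i\ge1}z_i\ge0$. Put all padding jobs on their own machines, and give $a_i$ exactly $Z-z_i$ open jobs of stage $0$.

Allocate the later stages as described above, with $(\ell,\ell')=(\psi(u),\psi(u'))$. There are enough bulk jobs because $z_i\le Z$. By the same calculations, every slack is $0$ or some $z_i$, so the allocation is feasible. Its only misplaced jobs are the chosen selectors of edges that $\psi$ violates. If $\psi$ is a solution, Lemma 3 shows that the welfare is $W$. ∎

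### Welfare reduces to each of the three fairness problems

**Lemma 5.** *Let $I_0$ have $n_0$ jobs. For each of Target, $\alpha$-MMS and MMS+PO, we can add $O(m^2n_0)$ unit jobs in polynomial time so that solving the resulting instance decides whether $I_0$ attains welfare $W$. The new instance has one more deadline, $v_{\max}=1$ and $\nu\le2m^2$.*

*Proof.* Let $\mathcal J^0$ be the jobs of $I_0$, and let $W^*\le W$ be their optimal welfare. All new jobs get one deadline, larger than the old deadlines and the total length of all jobs. They never affect feasibility. A *common job* has value $1$ for every machine. A *bonus job* of $x$ has value $1$ for $x$ and $0$ for the others. This adds at most $m+1$ value vectors, so $\nu\le2m^2$.

Suppose the non-common jobs have been allocated, and no machine's value exceeds its integer target. Then $F$ common jobs can *top up* all machines to their targets exactly when the total shortfall is at most $F$.

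*Target.* Add $mn_0-W$ common jobs and set all targets to $n_0$. No subset of $\mathcal J^0$ is worth more than $n_0$, so the targets are achievable exactly when $W^*=W$.

*MMS+PO.* Add $F=(m+1)n_0$ common jobs. Let $\mu_x=\lfloor(v_x(\mathcal J^0)+F)/m\rfloor\ge n_0$. Averaging gives $\mathrm{MMS}_x\le\mu_x$, and topping up any feasible partition of $\mathcal J^0$ gives equality.

One of the $m$ cyclic shifts of a feasible partition has welfare at least $\sum_xv_x(\mathcal J^0)/m$. It can be topped up to the values $\mu_x$. So a maximin share allocation exists, and hence so does a Pareto optimal one.

Any such Pareto optimal allocation has welfare $W^*+F$. Otherwise, since it gives every machine at least $n_0$, we could top up a welfare-optimal allocation of $\mathcal J^0$ to the same values and have a common job left over. Thus the output reveals $W^*$.

*$\alpha$-MMS.* Let $G=\sum_x(n_0-v_x(\mathcal J^0))$, so $0\le G\le2mn_0$. Choose an integer $F_0\in[2mn_0,2mn_0+m)$ such that $m$ divides $W+G+F_0$, and put
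$$\mu_0=\lfloor(n_0+F_0)/m\rfloor,\qquad\varphi_0=(W+G+F_0)/m.$$
Both numbers are at least $2n_0$ and at most $O(n_0)$. For each machine $x$, add $n_0-v_x(\mathcal J^0)+m\mu_0$ bonus jobs. Also add $F_0+mf$ common jobs, where $f\ge0$ is chosen below.

In its own partition, a machine can use its bonus jobs like common jobs. As before, every maximin share equals
$$\mu=2\mu_0+f.$$
Let $\varphi=\varphi_0+m\mu_0+f$. The optimal welfare of the new instance is $m\varphi-(W-W^*)$. Without common jobs, no machine can get more than $2n_0+m\mu_0\le\varphi$. Hence all machines can reach $\varphi$ exactly when $W^*=W$.

It remains to arrange $\varphi=\lceil\alpha\mu\rceil$, that is,
$$\varphi_0+(m-2)\mu_0=\lceil(\alpha-1)(2\mu_0+f)\rceil.$$
At $f=0$ the right side is at most $2\mu_0$, so it is at most the left side. As $f$ grows, the right side tends to infinity in steps of $0$ or $1$. Equality therefore holds for some $f=O(mn_0)$, where the constant depends on $\alpha$. ∎

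### The exponent cannot be $(m\cdot\#d)^{1-\varepsilon}$ under SH

We need CSPs with few vertices and a large alphabet. Compressions of this kind are known; see Marx [19]. For completeness we give a version based on the standard use of sorting networks to check consistency.

**Lemma 6.** *Given a 3-CNF formula with $L$ clauses and a power of two $K$ with $2\le K\le L$, we can build a CSP that has a solution exactly when the formula is satisfiable. It has $K\le\max\{|X|,|Y|\}=O(K\log^2K)$ and $w=O((L/K)\log L)$, and is built in time $2^{O(w)}\mathrm{poly}(L)$.*

*Proof.* By repeating literals and clauses, split the formula into $K$ groups of $\lceil L/K\rceil$ clauses, each with three literals. A *record* is a pair of a variable name and a truth value. A *block* is a lexicographically sorted list of $3\lceil L/K\rceil$ records.

Take Batcher's sorting network on $K$ lines, which has $O(K\log^2K)$ comparators [2]. Let each comparator merge two blocks and output the lower and upper halves. The network then sorts the records of any $K$ input blocks [16, Section 5.3.4].

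Let $X$ be the set of wire segments, each labelled by a block. Let $Y$ consist of the following gates.

* An input gate for each line requires its first block to come from an assignment satisfying the corresponding group, with one record per literal occurrence.
* A gate for each comparator requires its four blocks to form a correct merge and split.
* An output gate for each two consecutive lines requires that no variable has both truth values in their final blocks.

A gate is labelled by a tuple of at most four blocks. The edge between a segment and an incident gate requires that the gate's tuple meets its condition and agrees with the segment's label. All degrees are at most four, and all labels fit in $O((L/K)\log L)$ bits.

A satisfying assignment yields a solution. Conversely, take a solution. If the group assignments disagreed on a variable, two adjacent records in the sorted output would give it different values. An output gate forbids this. So the group assignments combine to satisfy the formula. ∎

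We can now collect the results of this section.

**Theorem 7.** *Assume SH, and fix $\varepsilon\in(0,1)$ and a rational $\gamma>0$. Restrict Target, $\alpha$-MMS and MMS+PO to instances with $v_{\max}=1$, $\nu\le2m^2$ and $m=\Theta(\#d^\gamma)$. None of them can be solved*

* *(i) in time $2^{(m\#d)^{O(1)}}\cdot p_{\max}^{O((m\#d)^{1-\varepsilon})}\cdot|I|^{O(m^{1-\varepsilon})}$, or*
* *(ii) in time $2^{O((m\#d)^{1-\varepsilon})}\cdot|I|^{O(m^{1-\varepsilon})}$, even if also $p_{\max}=O(\#d\log\#d)$.*

*Proof.* Take a formula with $L$ clauses. The notation $\tilde O$ hides powers of $\log L$. We first build a CSP, and write $k=\max\{|X|,|Y|\}$.

For (i), suppose the first factor is at most $2^{(m\#d)^C}$, with $C\ge1$. Apply Lemma 6 with $K=\Theta(L^{1/(2C)})$.

For (ii), use Tovey's linear-size transformation [24] so that every variable occurs in at most three clauses. Take the variable–clause incidence graph with $\sigma=8$. Variables are labelled by truth values, clauses by satisfying assignments of their variables, and edges require agreement. Here $k=\Theta(L)$.

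In both cases $L^{\Omega(1)}\le k=O(L)$ and $w=\tilde O(L/k)$. Set
$$s=\lceil k^{1/(1+\gamma)}\rceil,\qquad R=\lceil s^\gamma\rceil,$$
so that $k\le Rs=O(k)$. Build $I_0$ and apply Lemma 5. By Lemma 4, solving the resulting instance $I$ decides the formula.

We have $m\#d=\Theta(k)$, $m=\Theta(\#d^\gamma)$ and $m\ge L^{\Omega(1)}$. By (1) and (2),
$$\log p_{\max}=\tilde O(L/k),\qquad\log|I|=O(s\log q+\log R)=\tilde O(L/m).$$
The construction takes time $2^{\tilde O(L/m)}$. In case (ii), equation (2) also gives $p_{\max}=O(\#d\log\#d)$.

In either case, the logarithm of the total running time would be
$$\tilde O\big(L^{1/2}+L/k^{\varepsilon}+L/m^{\varepsilon}\big)\le L^{1-\Omega(1)},$$
contradicting SH. ∎

Part (i) completes Meta-Theorem 1. Part (ii) is also essentially tight, since Theorem 2 solves its instances in time $2^{O(m\#d\log(m\#d))}\mathrm{poly}(|I|)$. Varying $\gamma$ rules out trade-offs between the parameters.

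**Corollary 8.** *Assume SH, and consider any of the three problems with $v_{\max}=1$.*

* *(i) A running time $2^{(m\#d)^{O(1)}}p_{\max}^{O(m^a\#d^b)}\mathrm{poly}(|I|)$ requires $a\ge1$ and $b\ge1$.*
* *(ii) For $\varepsilon\in(0,1)$, no algorithm runs in time $\big(\#d\cdot2^{p_{\max}^{1-\varepsilon}}\big)^{m^{O(1)}}\mathrm{poly}(|I|)$.*

*Proof.* For (i), choose $\gamma$ large if $a<1$, and otherwise small if $b<1$. Then $a\gamma+b<\gamma+1$, and Theorem 7(i) applies.

For (ii), take the instances of Theorem 7(ii) with $\gamma$ small enough. The first factor is then $2^{O(\#d^{1-\varepsilon/2})}$, which that theorem excludes. ∎

## 5 Extension to linear programming formulations

We now prove Meta-Theorem 2. We use lifted Tseitin formulas, which Göös, Jain and Watson [7] used for independent set polytopes, together with two published results.

The first is Yannakakis' factorization theorem [25]. Let $F$ be a face of a polytope $P$. Any matrix obtained by evaluating affine functions that are nonnegative on $F$ at points of $F$ has nonnegative rank at most $\mathrm{xc}(P)+1$.

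For the second, let $f:\{-1,1\}^N\to\mathbb R_{\ge0}$. Write $\deg f$ for its multilinear degree. Write $\deg_+f$ for the least $r$ such that $f$ is a sum of nonnegative functions, each depending on at most $r$ coordinates. For $\xi,\eta\in\{0,1\}^\lambda$, put $g(\xi,\eta)=(-1)^{\xi_1+\eta_1+\langle\xi,\eta\rangle}$.

**Theorem 9** (Kothari, Meka and Raghavendra [17, Theorem 1.7]). *There are constants $\kappa,C_0>0$ with the following property. If $f\ge0$ has mean $1$ and $\lambda\ge C_0\log N$, then the matrix*
$$M(\xi,\eta)=f\big(g(\xi^1,\eta^1),\dots,g(\xi^N,\eta^N)\big),\qquad\xi,\eta\in(\{0,1\}^\lambda)^N,$$
*has nonnegative rank at least $2^{\kappa\lambda(\deg_+(f+1/N)-8\deg f)}$.*

There is a constant $h>0$ such that, for every large even $K$, some cubic graph $\Gamma$ on $K$ vertices has at least $h|V'|$ edges leaving each set $V'$ of at most $K/2$ vertices [3]. Fix such a graph, let $N=3K/2$ be its number of edges, and choose a root vertex.

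Given signs $\zeta\in\{-1,1\}^N$ on the edges, call the root *violated* if the product of its incident signs is $+1$. Call any other vertex violated if this product is $-1$. The products over all vertices multiply to $1$, so the number $\mathrm{viol}(\zeta)$ of violated vertices is odd. Hence
$$f=\frac{\mathrm{viol}-1}{K/2-1}$$
is nonnegative, and it has mean $1$ and degree $3$. The next lemma is a weak form of Grigoriev's degree bound [8].

**Lemma 10.** *For large $K$, we have $\deg_+(f+1/N)>hK/4$.*

*Proof.* Let $S$ be a set of at most $hK/4$ edges. The components of $\Gamma-S$ of size at most $K/2$ contain at most $2|S|/h\le K/2$ vertices in total. So there is a unique *giant* component with more than $K/2$ vertices.

Let $\mathcal D_u$ be the uniform distribution on sign vectors that violate exactly the vertex $u$. The all-ones vector violates exactly the root, and flipping the signs along a path from $u$ to $u'$ maps $\mathcal D_u$ to $\mathcal D_{u'}$. Thus all these distributions exist. Moreover, their marginal on $S$ is the same for all $u$ in the giant component of $\Gamma-S$.

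Define a linear functional $\Lambda$ on multilinear polynomials of degree at most $hK/4$ by sending $\prod_{e\in S}\zeta_e$ to its mean under this marginal. The giant component only grows when $S$ shrinks. Hence, for any function depending only on $S$, the functional $\Lambda$ gives its mean under $\mathcal D_u$, for every $u$ in the giant component of $\Gamma-S$.

It follows that $\Lambda(1)=1$, and that $\Lambda$ is nonnegative on nonnegative functions of at most $hK/4$ coordinates. It also vanishes on the indicator that a given vertex is violated, since we may take $u$ to be another vertex. Therefore
$$\Lambda(f+1/N)=-\frac1{K/2-1}+\frac1N<0,$$
which proves the claim. ∎

**Theorem 11.** *There is a constant $C$ such that, for all integers $m,D\ge C$ and $p\ge(mD)^C$, some instance $I_0$ with at most $m$ machines, $\#d\le D$, $p_{\max}\le p$, $v_{\max}=1$, $\nu\le2m^2$ and $n\le p^{CD}$ has $\mathrm{xc}(P(I_0))\ge p^{\Omega(mD)}$. Every instance within these bounds has extension complexity at most $p^{O(mD)}$.*

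*Proof.* The upper bound follows from Theorem 2. For the lower bound, put
$$R=\lfloor(m-2)/6\rfloor,\qquad s=\lfloor(D-1)/8\rfloor,\qquad\lambda=\lfloor(\log_2p)/24\rfloor,\qquad\sigma=2^{3\lambda}.$$
Let $K$ be the largest even number with $3K/2\le Rs$, so $K=\Theta(mD)$.

Define a CSP in which $X$ is the edge set of $\Gamma$ and $Y$ is its vertex set. An edge of $\Gamma$ is labelled by a $\lambda$-bit string, and a vertex by three such strings, one for each incident edge. The constraints require agreement. Solutions correspond bijectively to vectors $\eta\in(\{0,1\}^\lambda)^N$.

Build $I_0$ from this CSP. For large $C$, both $\sigma^2$ and $s$ are at most $p^{1/4}$, so (1) and (2) give the stated parameter bounds. Also $\lambda\ge C_0\log N$.

Welfare is linear in the count vector. By Lemma 3, the points of welfare $W$ form a face $F$ of $P(I_0)$. By Lemma 4, every vertex of $F$ encodes some $\eta$, and every $\eta$ is encoded by a point of $F$.

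Each selector is the only job of its type, since its deadline, value vector and length identify its round, row and pair. The count vector therefore records whether that selector lies on its machine $c_i$. Consequently, for a vertex $u$ of $\Gamma$, the indicator that $u$ has a given label is a sum of coordinates: fix one CSP edge at $u$ and sum over its selectors with that label.

Now fix $\xi$ and set $\zeta_e=g(\xi^e,\eta^e)$. Whether $u$ is violated depends only on the label of $u$. So there is an affine function of the count vector that equals $M(\xi,\eta)$ at every point encoding $\eta$. It is nonnegative at all vertices of $F$, and hence on $F$.

By the factorization theorem, Theorem 9 and Lemma 10,
$$\mathrm{xc}(P(I_0))+1\ \ge\ \mathrm{rank}_+M\ \ge\ 2^{\kappa\lambda(hK/4-24)}\ =\ p^{\Omega(mD)}.\qquad∎$$

The polytope $P(I_0)$ is a linear image of the integer hull of the $n$-fold program in [12, Section 5], taken with vacuous targets. The lower bound therefore also holds for every extended formulation of that integer hull.
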